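\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bB}{{\boldsymbol{B}}}
\newcommand{\bD}{{\boldsymbol{D}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bG}{{\boldsymbol{G}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bm}{{\boldsymbol{m}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bQ}{{\boldsymbol{Q}}}
\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bT}{{\boldsymbol{T}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bW}{{\boldsymbol{W}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bzeta}{{\boldsymbol{\zeta}}}
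\newcommand{\bvare}{{\boldsymbol{\varepsilon}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\Dflim}[1]{\mathcal{D}_{\mathrm f}\text{-}\!\lim_{#1\to\infty}\,}
\newcommand{\nt}{{\lfloor nt\rfloor}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
 {\bfseries\Large On aggregation of subcritical multitype Galton--Watson\\[1mm]
  processes with immigration via Donsker's theorem}
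\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A short proof is given of the iterated and simultaneous Brownian limit theorems of Barczy,
 Ned\'enyi and Pap for aggregated independent copies of a stationary subcritical multitype
 Galton--Watson process with immigration.
Up to a telescoping term, the aggregate is a single random walk whose steps are the centred total
 progenies of the groups of immigrants, so all three limits follow from one application of
 Donsker's theorem.
The offspring and immigration distributions need finite second moments only, instead of third
 moments, and the offspring mean matrix need not be primitive.
Generalized integer-valued autoregressive processes are treated as an example.
\end{abstract}

\section{Introduction}

To aggregate a stationary process is to sum it over \ $n$ \ time points (temporal aggregation), over
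 \ $N$ \ independent copies (contemporaneous aggregation), or over both.
Barczy, Ned\'enyi and Pap \cite[Theorems 2.6 and 2.7]{BarNedPap} determined the limit of the double
 sum for a stationary subcritical multitype Galton--Watson process with nontrivial immigration and a
 primitive offspring mean matrix.
After centring and division by \ $\sqrt{nN}$, \ the same Brownian motion appears whether \ $N$ \ tends
 to infinity first, \ $n$ \ does so first, or the two grow together at any rate.
They assume finite second moments of the offspring and immigration distributions in the first case,
 and finite third moments in the other two.
For one copy of a single-type process, asymptotic normality of the partial sums goes back to Pakes
 \cite{Pak}.

The proof in \cite{BarNedPap} starts from a vector autoregressive representation and treats the three
 cases separately.
The first rests on a computation of Gaussian covariances.
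The other two use the functional martingale central limit theorem, whose conditions are checked by
 means of an ergodic theorem, a moment inequality and the finiteness of the third moment of the
 stationary distribution.
Kevei and Wiandt \cite{KevWia} later gave a short treatment of the existence of such moments, which can
 replace the longest computation of \cite{BarNedPap} but leaves the rest of the argument in place.
We know of no other proof of the aggregation theorems.

Here we reduce all three cases to Donsker's theorem for independent and identically distributed
 (i.i.d.)\ random vectors.
We count each individual at the time when its immigrant ancestor arrived.
The double sum then becomes a sum of \ $nN$ \ i.i.d.\ vectors, in which time points and copies play the
 same role.
The error of this recount telescopes, and a union bound shows that it is negligible, uniformly in
 \ $N$.
\ No martingale limit theorem, ergodic theorem, Lindeberg condition or autocovariance of the process is
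 involved.
Subcriticality and finite second moments are the only assumptions on the offspring and immigration
 distributions, and the limiting covariance matrix turns out to be that of the total progeny of one
 group of immigrants.

The recount is a known device.
Its closest occurrence known to us is in Kevei and Kubatovics \cite[Section 4.3]{KevKub}, who use the
 single-type form of our identity \eqref{telescope}, summed over time, to prove a stable limit theorem
 for one critical heavy-tailed process.
Guo and Hong \cite[Section 4.1]{GuoHon} use the recount for large deviations in the subcritical case,
 and Basrak et al.\ \cite[Section 3]{BasWinZug} for a central limit theorem in Poisson cluster models.
Discarding a stationary telescoping term is the method of Gordin \cite{Gor} and, for linear processes,
 of Phillips and Solo \cite{PhiSol}.
Our contribution is the observation that this method gives a functional limit theorem uniformly in the
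 number of copies, and thereby all the aggregation limits at once.

Section \ref{BRANCHING} contains the model and the statements, the theorems of Barczy et al.\ being
 covered by Theorems \ref{iterated} and \ref{simultaneous}.
Section \ref{SPECIAL} treats generalized integer-valued autoregressive (GINAR) processes.
The proofs are collected in Section \ref{PROOFS}.

\section{Aggregation of subcritical multitype Galton--Watson processes with immigration}
\label{BRANCHING}

We write \ $\NN = \{1, 2, \ldots\}$, \ $\ZZ_+ = \NN \cup \{0\}$ \ and \ $\RR_+ = [0, \infty)$.
\ Fix \ $p \in \NN$, \ and let \ $\bI_p$ \ be the identity matrix, with columns
 \ $\be_1, \ldots, \be_p$.
\ The symbol \ $\|\cdot\|$ \ stands for the Euclidean norm and its operator norm, and
 \ $\|\bY\|_{L^2} := (\EE \|\bY\|^2)^{1/2}$ \ for a random vector \ $\bY$.
\ Weak convergence in the Skorokhod space \ $D(\RR_+, \RR^p)$ \ is written as \ $\distr$, \ and a limit
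 in the sense of finite dimensional distributions as \ $\mathcal{D}_{\mathrm f}$-$\lim$.

A \ $p$-type Galton--Watson process with immigration is a Markov chain
 \ $\bX_k = [X_{k,1}, \ldots, X_{k,p}]^\top$, \ $k \in \ZZ_+$, \ with transitions
 \begin{equation}\label{GWI}
  \bX_k = \sum_{i=1}^p \sum_{\ell=1}^{X_{k-1,i}} \bxi^{(i)}_{k,\ell} + \bvare_k , \qquad k \in \NN .
 \end{equation}
The initial state, the offspring vectors \ $\bxi^{(i)}_{k,\ell}$ \ and the immigration vectors
 \ $\bvare_k$ \ take values in \ $\ZZ_+^p$ \ and are mutually independent.
Each \ $\bxi^{(i)}_{k,\ell}$ \ is a copy of a vector \ $\bxi^{(i)}$, \ and each \ $\bvare_k$ \ is a
 copy of a vector \ $\bvare$; \ the coordinates within a vector may be dependent.
Put \ $\bm := \EE(\bvare)$ \ and \ $\bM := [\EE(\bxi^{(1)}), \ldots, \EE(\bxi^{(p)})]$.
\ Our hypothesis is
 \begin{equation}\label{assumption}
  \EE \|\bvare\|^2 < \infty , \qquad
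  \EE \|\bxi^{(i)}\|^2 < \infty , \quad i \in \{1, \ldots, p\} , \qquad
  \varrho(\bM) < 1 ,
 \end{equation}
 where \ $\varrho$ \ is the spectral radius.
Under \eqref{assumption} we may define
 \begin{equation}\label{V_matrix}
  \bmu := \sum_{a=0}^\infty \bM^a \bm = (\bI_p - \bM)^{-1} \bm , \qquad
  \bV := \var(\bvare) + \sum_{i=1}^p (\be_i^\top \bmu) \var(\bxi^{(i)}) .
 \end{equation}
This \ $\bV$ \ is the matrix given entrywise in \cite[formula (2.3)]{BarNedPap}.

By a \emph{family} we mean a process \ $(\bZ_a)_{a\in\ZZ_+}$ \ that has the same offspring distributions
 but no immigration, with \ $\bZ_0$ \ distributed as \ $\bvare$.
\ Thus \ $\bZ_a$ \ counts the descendants of one group of immigrants \ $a$ \ generations after its
 arrival.

\begin{Lem}\label{family}
Under \eqref{assumption}, there is \ $q \in (0, 1)$ \ such that \ $\|\bZ_a\|_{L^2} = O(q^a)$ \ as
 \ $a \to \infty$, \ and the total progeny \ $\bT := \sum_{a=0}^\infty \bZ_a$ \ satisfies
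 \[
   \EE(\bT) = \bmu , \qquad \var(\bT) = (\bI_p - \bM)^{-1} \bV (\bI_p - \bM^\top)^{-1} .
 \]
\end{Lem}

Now take independent families \ $(\bZ_{r,a})_{a\in\ZZ_+}$, \ one for each arrival time \ $r \in \ZZ$,
 \ and for \ $k \in \ZZ_+$ \ set
 \begin{equation}\label{XTR}
  \bX_k := \sum_{a=0}^\infty \bZ_{k-a,a} , \qquad
  \bT_k := \sum_{a=0}^\infty \bZ_{k,a} , \qquad
  \bR_k := \sum_{a=1}^\infty \sum_{r=k-a+1}^k \bZ_{r,a} .
 \end{equation}
These vectors count the individuals alive at time \ $k$, \ all members of the family arriving at time
 \ $k$, \ and the individuals born after time \ $k$ \ into families that have arrived by time \ $k$,
 \ respectively.
The \ $\bT_k$ \ are i.i.d.\ copies of \ $\bT$.

\begin{Lem}\label{decomposition}
Under \eqref{assumption}, the chain \eqref{GWI} has exactly one stationary distribution, and
 \ $(\bX_k)_{k\in\ZZ_+}$ \ in \eqref{XTR} is a stationary version of this chain.
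The three sequences in \eqref{XTR} are strictly stationary and square integrable,
 \ $\EE(\bX_k) = \bmu$, \ and
 \begin{equation}\label{telescope}
  \bX_k = \bT_k + \bR_{k-1} - \bR_k , \qquad k \in \NN .
 \end{equation}
\end{Lem}

\begin{Rem}
The series for the stationary distribution goes back to Quine \cite{Qui}, and it serves in
 \cite{BarNedPap} for the computation of moments.
Geometric decay of the moments of \ $\bZ_a$ \ also appears in Kevei and Wiandt \cite{KevWia}.
We prove both lemmas directly, without using these results.
\proofend
\end{Rem}

Let \ $(\bX^{(j)}_k)_{k\in\ZZ_+}$, \ $j \in \NN$, \ be independent copies of the stationary chain, and
 define the aggregates
 \[
   \bS^{(N,n)}_t := \sum_{j=1}^N \sum_{k=1}^\nt (\bX^{(j)}_k - \bmu) ,
   \qquad t \in \RR_+ , \quad N, n \in \NN .
 \]
From now on \ $\bB$ \ denotes a centred Brownian motion in \ $\RR^p$, \ possibly degenerate, with
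 \ $\var(\bB_1) = \bV$.

\begin{Pro}\label{uniform}
Under \eqref{assumption}, for every sequence \ $(N_n)_{n\in\NN}$ \ of positive integers, bounded or not,
 \[
   (n N_n)^{-\frac{1}{2}} \bS^{(N_n,n)} \distr (\bI_p - \bM)^{-1} \bB
   \qquad \text{as \ $n \to \infty$.}
 \]
\end{Pro}

Since the sequence is arbitrary, the proposition yields both aggregation theorems.

\begin{Thm}\label{iterated}
Under \eqref{assumption}, the following iterated limits exist, and
 \begin{align}
  \Dflim{n} \Dflim{N} (nN)^{-\frac{1}{2}} \bS^{(N,n)} &= (\bI_p - \bM)^{-1} \bB , \label{N_first} \\
  \Dflim{N} \Dflim{n} (nN)^{-\frac{1}{2}} \bS^{(N,n)} &= (\bI_p - \bM)^{-1} \bB . \label{n_first}
 \end{align}
\end{Thm}

\begin{Thm}\label{simultaneous}
Under \eqref{assumption},
 \[
   (nN)^{-\frac{1}{2}} \bS^{(N,n)} \distr (\bI_p - \bM)^{-1} \bB
   \qquad \text{as \ $\min\{n, N\} \to \infty$.}
 \]
\end{Thm}

\section{A special case: GINAR processes}\label{SPECIAL}

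Following \cite[Section 3]{BarNedPap}, we view a GINAR($p$) process as the first coordinate of the chain
 \eqref{GWI} with
 \[
   \bxi^{(i)} = \xi_i \be_1 + \be_{i+1} , \quad 1 \leq i < p , \qquad
   \bxi^{(p)} = \xi_p \be_1 , \qquad \bvare = \varepsilon \be_1 ,
 \]
 where \ $\xi_1, \ldots, \xi_p, \varepsilon$ \ are \ $\ZZ_+$-valued.
Suppose that these variables have finite second moments and that
 \ $\alpha := \sum_{i=1}^p \EE(\xi_i) < 1$.

\begin{Rem}
Here \ $\bM$ \ is a companion matrix, whose non-zero eigenvalues \ $\lambda$ \ solve
 \ $\sum_{i=1}^p \EE(\xi_i) \lambda^{-i} = 1$.
\ This forces \ $|\lambda| < 1$, \ so \eqref{assumption} holds.
For \ $\bone := \be_1 + \cdots + \be_p$ \ we have \ $(\bI_p - \bM) \bone = (1 - \alpha) \be_1$, \ whence
 \[
   \bmu = \frac{\EE(\varepsilon)}{1-\alpha} \bone , \qquad
   \bV = \sigma^2 \be_1 \be_1^\top , \qquad \text{where} \quad
   \sigma^2 := \var(\varepsilon) + \frac{\EE(\varepsilon)}{1-\alpha} \sum_{i=1}^p \var(\xi_i) .
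 \]
The limit in Theorems \ref{iterated} and \ref{simultaneous} is therefore
 \ $\sigma (1 - \alpha)^{-1} W \bone$, \ with a standard real Brownian motion \ $W$.
\ This includes seasonal models such as \ $p = 2$, \ $\xi_1 = 0$, \ for which \ $\bM$ \ is not primitive.
\proofend
\end{Rem}

\section{Proofs}\label{PROOFS}

We use the following textbook facts.
\begin{itemize}
 \item[(A)]
  \emph{Donsker's theorem} \cite[Theorem 4.3.5]{Whi}.
  If \ $\bzeta_1, \bzeta_2, \ldots$ \ are i.i.d.\ centred square integrable random vectors, then
   \ $\bigl(K^{-1/2} \sum_{\ell=1}^{\lfloor Kt\rfloor} \bzeta_\ell\bigr)_{t\in\RR_+}$ \ converges weakly
   in the Skorokhod space, as \ $K \to \infty$, \ to a centred Brownian motion with covariance matrix
   \ $\var(\bzeta_1)$ \ at time \ $1$.
  \ At \ $t = 1$ \ this is the central limit theorem.
 \item[(B)]
  If non-negative integrable random variables \ $\eta_N$ \ converge in distribution to \ $\eta$ \ and
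   \ $\EE(\eta_N) \to \EE(\eta) < \infty$, \ then \ $(\eta_N)_{N\in\NN}$ \ is uniformly integrable
   \cite[Theorem 3.6]{Bil}.
 \item[(C)]
  Processes converging weakly in \ $D(\RR_+, \RR^p)$ \ to a continuous process can be realized on one
   probability space so that they converge almost surely, uniformly on bounded intervals (Skorokhod
   representation).
  Adding processes that tend to zero in probability, uniformly on bounded intervals, does not change a
   weak limit (Slutsky's lemma).
  See \cite[Theorems 6.7 and 3.1, and Section 16]{Bil}.
\end{itemize}

\noindent{\bf Proof of Lemma \ref{family}.}
Put \ $\bD_0 := \bZ_0$ \ and \ $\bD_a := \bZ_a - \bM \bZ_{a-1}$, \ $a \in \NN$.
\ Given \ $\bZ_0, \ldots, \bZ_{a-1}$, \ the vector \ $\bD_a$ \ is a sum of independent centred offspring
 vectors, \ $\be_i^\top \bZ_{a-1}$ \ of which belong to parents of type \ $i$.
\ Hence \ $\EE(\bZ_a) = \bM^a \bm$, \ and for \ $a \in \NN$,
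 \begin{equation}\label{varD}
  \EE(\bD_a \,|\, \bZ_0, \ldots, \bZ_{a-1}) = \bzero , \qquad
  \var(\bD_a) = \sum_{i=1}^p (\be_i^\top \bM^{a-1} \bm) \var(\bxi^{(i)}) .
 \end{equation}
In particular, \ $\EE(\bT) = \bmu$, \ and \ $\bD_0, \bD_1, \ldots$ \ are square integrable and
 uncorrelated.
Choose \ $q \in (0, 1)$ \ with \ $q^2 > \varrho(\bM)$.
\ Then \ $\|\bM^a\| = O(q^{2a})$, \ so \ $\|\bD_a\|_{L^2} = O(q^a)$ \ by \eqref{varD}.
Thus, for some constant \ $C$,
 \[
   \|\bZ_a\|_{L^2}
   = \biggl\|\sum_{b=0}^a \bM^b \bD_{a-b}\biggr\|_{L^2}
   \leq C \sum_{b=0}^a q^{2b} q^{a-b}
   \leq \frac{C q^a}{1-q} .
 \]
Summing the definitions of the \ $\bD_a$ \ now gives \ $(\bI_p - \bM) \bT = \sum_{a=0}^\infty \bD_a$ \ in
 \ $L^2$.
\ By \eqref{varD} and \eqref{V_matrix}, the covariance matrix of this vector is
 \ $\sum_{a=0}^\infty \var(\bD_a) = \bV$, \ which is the claimed formula for \ $\var(\bT)$.
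\proofend

\medskip

\noindent{\bf Proof of Lemma \ref{decomposition}.}
By Lemma \ref{family}, \ $\sum_{a=0}^\infty (a + 1) \|\bZ_a\|_{L^2} < \infty$, \ so the series in
 \eqref{XTR} converge in \ $L^2$ \ and almost surely, and
 \ $\EE(\bX_k) = \sum_{a=0}^\infty \EE(\bZ_a) = \bmu$.
\ Increasing \ $k$ \ by one amounts to shifting the i.i.d.\ sequence of families, which gives strict
 stationarity.
Identity \eqref{telescope} holds because
 \[
   \bR_k - \bR_{k-1} = \sum_{a=1}^\infty (\bZ_{k,a} - \bZ_{k-a,a}) = \bT_k - \bX_k .
 \]

Given all \ $\bZ_{r,a}$ \ with \ $r + a \leq k - 1$, \ the terms \ $\bZ_{k-a,a}$ \ of \ $\bX_k$ \ are
 independent, as they belong to different families.
The term with \ $a = 0$ \ is distributed as \ $\bvare$, \ and the others together consist of the
 independent offspring of the individuals counted by
 \ $\sum_{a=1}^\infty \bZ_{k-a,a-1} = \bX_{k-1}$.
\ So \ $(\bX_k)_{k\in\ZZ_+}$ \ is a Markov chain with transitions \eqref{GWI}.

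Finally, if the chain starts from any \ $\bx \in \ZZ_+^p$, \ its state at time \ $k$ \ is distributed as
 \ $\bY_k + \sum_{a=0}^{k-1} \bZ_{-a,a}$, \ where \ $\bY_k$ \ counts the descendants of the initial
 population in generation \ $k$.
\ Since \ $\EE(\bY_k) = \bM^k \bx \to \bzero$, \ this distribution tends to that of
 \ $\sum_{a=0}^\infty \bZ_{-a,a}$ \ for every \ $\bx$, \ which proves uniqueness.
\proofend

\medskip

\noindent{\bf Proof of Proposition \ref{uniform}.}
The statement concerns distributions only, so we may work with independent copies
 \ $(\bX^{(j)}_k, \bT^{(j)}_k, \bR^{(j)}_k)_{k\in\ZZ_+}$, \ $j \in \NN$, \ of \eqref{XTR}.
Put
 \[
   \bQ^{(N)}_k := \frac{1}{\sqrt{N}} \sum_{j=1}^N \bigl(\bR^{(j)}_k - \EE(\bR_0)\bigr) .
 \]
Summation of \eqref{telescope} over time points and copies gives
 \begin{equation}\label{main}
  \frac{\bS^{(N,n)}_t}{\sqrt{nN}}
  = \frac{1}{\sqrt{nN}} \sum_{k=1}^\nt \sum_{j=1}^N (\bT^{(j)}_k - \bmu)
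    + \frac{\bQ^{(N)}_0 - \bQ^{(N)}_\nt}{\sqrt{n}} .
 \end{equation}

The vectors \ $\bT^{(j)}_k$ \ are i.i.d.\ over both indices.
Listing \ $\bT^{(j)}_k$ \ in position \ $(k - 1) N + j$, \ we see that the first term on the right of
 \eqref{main} has, as a process, the distribution of \ $\bigl(\bW^{(nN)}_{\nt/n}\bigr)_{t\in\RR_+}$,
 \ where
 \[
   \bW^{(K)}_t := \frac{1}{\sqrt{K}} \sum_{\ell=1}^{\lfloor Kt\rfloor} (\bT_\ell - \bmu) .
 \]
As \ $nN_n \to \infty$, \ fact (A) and Lemma \ref{family} give
 \ $\bW^{(nN_n)} \distr \bW := (\bI_p - \bM)^{-1} \bB$.
\ Replacing \ $t$ \ by \ $\nt/n$ \ does not affect this limit: in the realization provided by (C), for
 every \ $L \in \NN$, \ almost surely
 \[
   \sup_{t\leq L} \bigl\|\bW^{(nN_n)}_{\nt/n} - \bW_t\bigr\|
   \leq \sup_{t\leq L} \bigl\|\bW^{(nN_n)}_t - \bW_t\bigr\|
        + \sup_{t\leq L} \bigl\|\bW_{\nt/n} - \bW_t\bigr\|
   \to 0 .
 \]

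For the second term of \eqref{main}, let \ $\eta_N := \|\bQ^{(N)}_0\|^2$.
\ By the central limit theorem, \ $\eta_N$ \ converges in distribution to \ $\|\bG\|^2$, \ where \ $\bG$
 \ is centred normal with covariance matrix \ $\var(\bR_0)$.
\ Each \ $\bQ^{(N)}_0$ \ is centred with this same covariance matrix, so
 \ $\EE(\eta_N) = \EE \|\bG\|^2$, \ and \ $(\eta_N)_{N\in\NN}$ \ is uniformly integrable by (B).
Stationarity, the union bound and Markov's inequality now give, for all \ $L \in \NN$ \ and
 \ $\delta > 0$,
 \begin{align*}
  \PP\Bigl(\max_{0\leq k\leq nL} \|\bQ^{(N_n)}_k\|^2 > \delta n\Bigr)
  &\leq (nL + 1) \PP(\eta_{N_n} > \delta n) \\
  &\leq \frac{L+1}{\delta} \sup_{N\in\NN} \EE\bigl(\eta_N 1_{\{\eta_N>\delta n\}}\bigr)
   \to 0 \qquad \text{as \ $n \to \infty$.}
 \end{align*}
Hence the second term of \eqref{main}, with \ $N = N_n$, \ tends to zero in probability uniformly on
 \ $[0, L]$, \ and Slutsky's lemma finishes the proof.
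\proofend

\medskip

\noindent{\bf Proof of Theorems \ref{iterated} and \ref{simultaneous}.}
Let \ $f : D(\RR_+, \RR^p) \to \RR$ \ be bounded, and either continuous or a continuous function of the
 values at finitely many fixed times.
With \ $\bW = (\bI_p - \bM)^{-1} \bB$, \ put
 \[
   c_{N,n} := \EE f\bigl((nN)^{-\frac{1}{2}} \bS^{(N,n)}\bigr) , \qquad c := \EE f(\bW) .
 \]
In both cases \ $f$ \ is measurable and continuous at every continuous path, so Proposition
 \ref{uniform} gives \ $c_{N_n,n} \to c$ \ for every sequence \ $(N_n)_{n\in\NN}$.
\ Choosing \ $N_n$ \ to attain the following supremum up to \ $1/n$, \ we get
 \begin{equation}\label{sup}
  \lim_{n\to\infty} \sup_{N\in\NN} |c_{N,n} - c| = 0 .
 \end{equation}
For \ $f$ \ of the first kind, this proves Theorem \ref{simultaneous}.

For \ $f$ \ of the second kind, \eqref{sup} shows that the inner limit in \eqref{n_first} is \ $\bW$
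 \ for every \ $N$, \ which proves \eqref{n_first}.
The inner limit in \eqref{N_first} exists by the central limit theorem, since for fixed \ $n$ \ the
 process \ $\bS^{(N,n)}$ \ is a sum of \ $N$ \ i.i.d.\ centred processes with finite second moments.
By \eqref{sup},
 \[
   \Bigl|\lim_{N\to\infty} c_{N,n} - c\Bigr| \leq \sup_{N\in\NN} |c_{N,n} - c| \to 0
   \qquad \text{as \ $n \to \infty$,}
 \]
 which proves \eqref{N_first}.
\proofend

\end{document}
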